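# K-Means-Type Algorithms: Convergence in Expected Polynomially Many Iterations for Minkowski Metrics on Perturbed Data of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Selim and Ismail proved that *K*-means-type algorithms stop after finitely many iterations for any metric. In this paper finiteness is strengthened to a polynomial bound for randomly perturbed data. The patterns are $m$ independent points of $[0,1]^n$ with densities at most $\phi$, and the dissimilarity is $\|x-z\|_p^\beta$, where $n\ge2$, $1<p<\infty$, and $\beta\ge1$ are fixed. Centers are computed exactly, a pair is centered at its midpoint, and empty clusters are discarded. It is shown that every moment of the number of iterations is polynomial in $m$ and $\phi$, even if the number of clusters and the initial partition are chosen after the data are seen. The expectation is also bounded for the rectilinear and Chebyshev metrics, with centers at vertices of the optimal set. Finally, for $1<p<\infty$, unperturbed data in dimension four are shown to require exponentially many iterations in the worst case.**

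*Index Terms*—**Cluster analysis, *K*-means convergence, *K*-medians, location-allocation, Minkowski metric, smoothed analysis.**

## I. Introduction

A *K*-means-type algorithm repeatedly assigns each pattern to its nearest center and moves each center to the best position for its cluster. With squared Euclidean distances this is the usual *K*-means algorithm. With Euclidean distances it is Cooper's location-allocation method [2]. Selim and Ismail [1, Theorem 5] proved finite convergence for every dissimilarity, and examined the Minkowski metrics in particular. Their treatment of local optimality was later corrected in [10] and is not used here.

The proof in [1] shows that no partition recurs, which allows $k^m$ iterations for $m$ patterns and $k$ clusters. For Euclidean distances in $R^n$, counting Voronoi partitions reduces this to $m^{O(kn)}$ [3]. Vattani [4] showed that the quadratic algorithm can take $2^{\Omega(m)}$ iterations in the plane.

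Better bounds are available in the smoothed model [5], where the data are randomly perturbed. After the partial results of [6] and [7], Arthur, Manthey, and Röglin [8] bounded the expected number of iterations of the quadratic algorithm by a polynomial in $m$, $n$, and the reciprocal of the noise level. Bregman divergences were studied in [9], with bounds that are not polynomial in $k$. In all these works the center of a cluster is its mean. For a general Minkowski metric the center has no closed form, and it can jump while the objective hardly changes. We know of no published bound in this setting that is polynomial in both $m$ and $k$.

In this paper such a bound is proved in every fixed dimension $n\ge2$, for $\|x-z\|_p^\beta$ with $1<p<\infty$ and $\beta\ge1$. Under the model and conventions of Section II, for every $h$, the probability of more than $t$ iterations is at most $t^{-h}$ once $t$ exceeds a polynomial. Thus all moments are polynomial. The exponents depend on $n$, $p$, $\beta$, and $h$, and are not computed. In the quadratic case, therefore, [8] remains stronger in its dependence on the dimension.

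From [6]–[8] we take the plan of bounding the decrease of the objective over several iterations, the counting of patterns near bisectors, the argument separating centers, and the use of union bounds over the moving patterns only. One additional difficulty is that long chains of clusters can exchange patterns while imposing almost no constraint on the data. We show that such motion becomes periodic, and eliminate it in logarithmically many rounds.

Section II describes the algorithm and the model. Section III converts statements about null sets into probability estimates, and Section IV supplies the null sets. Iterations of small decrease are studied in Section V, and the patterns that move during them in Section VI. The convergence theorem is proved in Section VII. Section VIII treats $p=1$, $p=\infty$, and the worst case, and Section IX concludes.

## II. Formulation of the Problem

Let $x_1,\dots,x_m$, $m\ge2$, be independent random patterns in the cube $[0,1]^n$, each with density at most $\phi$. Until Section VIII, fix $n\ge2$, $1<p<\infty$, and $\beta\ge1$, and write $\|\cdot\|$ for the $\ell_p$ norm. The objective is

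$$f=\sum_{i=1}^k\sum_{x\in C_i}\|x-z_i\|^\beta .$$

The *center* $\mu(C)$ of a nonempty cluster minimizes $\sum_{x\in C}\|x-z\|^\beta$. Almost surely no three patterns are collinear. The minimizer is then unique unless $\beta=1$ and $|C|=2$, in which case we take the midpoint. Centers lie in the cube, since clipping a point to the cube increases none of its distances to the patterns.

*Algorithm 1:*

i) Choose any partition $(C_i^0)$ and set $t=0$.

ii) Discard empty clusters and set $z_i^t=\mu(C_i^t)$.

iii) Form $(C_i^{t+1})$ by assigning each pattern to its nearest center. Stop if nothing changes; otherwise increase $t$ and go to ii).

The stopping tests of [1], which compare values of $f$, end a run no later. Let $F_t$ be the objective after step ii). Let $T$ be the largest number of iterations over all $k\le m$ and all initial partitions.

*Lemma 1:* Almost surely there are no ties in step iii). Hence $F_t$ decreases strictly until the algorithm stops.

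*Proof:* Let $A,B$ be disjoint nonempty sets of patterns, and let $x\notin B$. Translating $B$ translates $\mu(B)$, and only a null set of translations gives $\|x-\mu(B)\|=\|x-\mu(A)\|$. Apply Fubini's theorem. ∎

For $v\ne0$ let $g(v)$ be the gradient of $\|v\|^\beta$, so that

$$g(v)_l=\beta\|v\|^{\beta-p}\,\mathrm{sgn}(v_l)|v_l|^{p-1}.$$

Its length is of order $\|v\|^{\beta-1}$. The map $g$ is odd and induces a bijection of directions that is Hölder continuous both ways. In particular, two vectors of equal norm and equal gradient coincide. For some $\alpha\in(0,1]$,

$$\|g(v)-g(v')\|=O\big((\|v-v'\|/\rho)^\alpha\big)\quad\text{if }\rho\le\|v\|,\|v'\|\le2n. \tag{1}$$

Throughout, a *constant* depends only on $n,p,\beta$. The letter $N$ denotes constants, not always the same one. We turn next to the tool that replaces explicit formulas for the centers.

## III. Properties of Tame Systems

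Call a set or function *tame* if it is first-order definable over the reals from addition, multiplication, order, real numbers, and real power functions. This structure is o-minimal and polynomially bounded [11]. We use the following consequences [11], [12].

T1) Dimension does not increase under tame maps. If the fibers of a tame surjection have dimension at most (at least) $e$, its domain has dimension at most (at least) $e$ plus that of its image. A tame subset of $R^d$ is null exactly when its dimension is below $d$, or equivalently when its interior is empty. Sets of dimension zero are finite.

T2) A tame family of nonempty sets has a tame selection. A tame map on an open set is $C^1$ on some nonempty open subset.

T3) The members of a tame family have uniformly boundedly many connected components. They cut out at most polynomially many subsets of an $m$-point set.

T4) A positive tame function of $\sigma\in(0,1)$ exceeds some power of $\sigma$ near zero.

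*Definition 1:* A *system* is a tame set of triples $(X,u,y)$, with *data* $X\in[0,1]^d$, *unknowns* $u$, and *parameters* $y$, together with two tame functions. The *error* is continuous and nonnegative. The *margin* is positive, and the set where it is at least $\sigma$ is compact for every $\sigma>0$. An *exact solution* is a triple of error zero. The system is *null* if, for every $y$, the data admitting an exact solution form a null set.

"With margin $\sigma$ and error $\epsilon$" will mean margin at least $\sigma$ and error at most $\epsilon$. The next lemma combines standard Łojasiewicz and volume estimates (see [11], [13]).

*Lemma 2:*

a) For a null system there is an exponent $N$ such that, for small $\sigma$ and all $y$, the data admitting a solution with margin $\sigma$ and error $\sigma^N$ have measure at most $\sigma$.

b) A system with no exact solution has, for some $N$ and all small $\sigma$, no solution with margin $\sigma$ and error $\sigma^N$.

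c) In a tame family of null subsets of a fixed box, the $\sigma$-neighborhoods have measure at most a fixed multiple of $\sigma$, for $\sigma\le1$.

*Proof:* By T3, a line meets each member of a tame family in boundedly many intervals. So, inside a fixed box, eroding or dilating a member by an axis-parallel segment of length $\sigma$ changes its measure by at most a fixed multiple of $\sigma$. The result is again a tame family. Dilating along every axis proves c). Eroding along every axis gives the same bound for a member that contains no cube of side $\sigma$.

For a), let $B_y(\sigma,\epsilon)$ be the set of data solvable with margin $\sigma$ and error $\epsilon$. For each $\sigma$ there is $\epsilon>0$ such that no $B_y(\sigma,\epsilon)$ contains a cube of side $\sigma$. Otherwise, along a sequence $\epsilon\to0$, the parameters and the cubes converge. By compactness every interior point of the limit cube then has an exact solution for the limit parameter, a contradiction. By T4 we may take $\epsilon$ to be a power of $\sigma$. Using $\sigma^2$ in place of $\sigma$ proves a). Part b) follows directly from compactness and T4. ∎

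In the following section we exhibit the null systems that will be needed.

## IV. Null Configurations of Patterns and Centers

All patterns and centers in this section range over the cube, and radii over $[0,n]$. In the first lemma it is essential that the exponent does not depend on $b$.

*Lemma 3:* There is a constant $N$ with the following property for small $\sigma$. Fix points $a_1,\dots,a_b$ with $\|a_1-a_2\|\ge\sigma$, radii $\rho_1,\rho_2$, and coefficients with $\sum|c_j|\le1/\sigma$. Consider the points $x$ for which some $z$, at distance at least $\sigma$ from $x$ and from all $a_j$, satisfies

$$\|a_1-z\|=\rho_1,\qquad\|a_2-z\|=\rho_2,\qquad g(x-z)+\sum_jc_j\,g(a_j-z)=0$$

up to error $\sigma^N$. They have measure at most $\kappa_b\sigma$, where $\kappa_b$ depends only on $b,n,p,\beta$. In particular, if $a_1\neq a_2$, the points $x$ admitting an exact solution form a null set.

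*Proof:* Let $Z$ consist of the points of the first sphere that lie on the second sphere or on the line $a_1a_2$. Off this line the spheres meet transversally, so $\dim Z\le n-2$.

Every point of $Z$ persists under small changes of the $a_l$ and of positive $\rho_l$. This is clear on the line, and follows from the implicit function theorem elsewhere. Hence $\mathrm{dist}(z,Z)$ is upper semicontinuous, and may be included in a margin along with $\|a_1-a_2\|$, $\rho_1$, and $\rho_2$. Apply Lemma 2b) to the two sphere equations. For any prescribed constant $N'$ and sufficiently large $N$, it shows that $z$ is within $\sigma^{N'}$ of some $z'\in Z$.

Put $v(z')=-\sum c_jg(a_j-z')$. By (1), it differs from $g(x-z)$ by $O(\sigma^{\alpha(N'-1)-1}+\sigma^N)$, whereas $\|g(x-z)\|=\Omega(\sigma^{\beta-1})$. So for large $N'$, the point $x$ is within $\sigma$ of the ray from $z'$ whose direction corresponds under $g$ to $v(z')$. The union of these rays has dimension at most $n-1$, and belongs to a tame family depending only on $b$. Apply Lemma 2c). ∎

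*Definition 2:* A *diagram* has finitely many patterns, each *free* or *frozen*, and finitely many centers, each incident with some of the patterns. Every pattern $x$ has a radius $r_x$, and every incidence imposes $\|x-z\|=r_x$. A center is either *fixed*, in which case it has just one pattern, which is free, or *balanced*, in which case

$$\sum_{x\text{ incident with }z}c_{z,x}\,g(x-z)=0 .$$

The free patterns are the data, and their coefficients are given integers. Their radii and the balanced centers are the unknowns. Everything else is a parameter. The error is the largest violation of an equation. The margin is the least of the following quantities:

- the distances from a center to its patterns;
- the distances between centers that share a free pattern;
- the distances from a free pattern to the other patterns;
- the numbers $1/(1+|c_{z,a}|)$ for frozen $a$.

The *free part* of a center is its set of free patterns. A center is *firm* if it is fixed, or has a frozen pattern, or has at least three patterns. Two firm centers are *twins* if they have the same free part and it has at least two elements.

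*Lemma 4:* Suppose the coefficients of the free patterns are nonzero. Exact solutions have the following properties.

a) For almost every position of its free part, a firm center has finitely many possible positions.

b) A balanced center with at least two free patterns and exactly one frozen pattern, of nonzero coefficient, is a null system.

c) If a balanced center has just two patterns, both free, then no other center is incident with both.

*Proof:* We first show that, for $w\ne0$, $b\ge2$, and nonzero $c_j$,

$$\dim\Big\{(v_1,\dots,v_b):\sum_jc_j\,g(v_j)=w\Big\}\le n(b-1). \tag{2}$$

If $\beta>1$, then $g$ is injective and (2) is clear. If $\beta=1$, then $g(v_j)$ ranges over the dual unit sphere, a $C^1$ hypersurface with tangent space $v_j^\perp$. Where two of the $v_j$ are not parallel, the sum is a submersion on the product of these spheres, so its level set there has dimension at most $(n-1)b-n$. This number is nonnegative, and only finitely many solutions have all $g(v_j)$ parallel. The lengths of the $v_j$ add $b$ dimensions, which gives (2).

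For b), let there be $b$ free patterns. The center lies on a sphere, so the solutions have dimension at most $n-1+n(b-1)<nb$.

For a), the case of a fixed center is trivial. Otherwise, by T1, it suffices to show that the pairs (free part, center) have dimension at most $nb$. If there is a frozen pattern, the center lies on a sphere, and given the center and $b-1$ free patterns, the last lies on a ray. The dimension is then at most $(n-1)+n(b-1)+1$. If there is none, then $b\ge3$. Choosing the center and one pattern and applying (2) gives at most $2n+n(b-2)$.

In c), balance makes the center $z$ collinear with its patterns $x,x'$. A second center $z'$ would form with $x,x'$ a triangle having the same side lengths as this degenerate one. Strict convexity of the norm gives $z'=z$, which the margin excludes. ∎

*Definition 3:* A *fork at* a free pattern $x$ is a diagram, with nonzero coefficients on the free patterns, built as follows. Take two centers incident with $x$ that are not twins. Each must be firm, or be balanced with exactly two patterns $x,x'$, both free. In the latter case include also a firm center incident with $x'$, called its *continuation*.

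A *circuit* is a diagram of balanced centers with a common free part. Each free pattern either has all its coefficients zero, or has one coefficient $+1$, one $-1$, and the rest zero. The second alternative must occur at least once.

*Theorem 5:* Forks and circuits are null.

*Proof:* By T1 and T2, a diagram that is not null has, for some parameters, a $C^1$ exact solution on an open set of data.

In a circuit, $\sum_z\sum_xc_{z,x}\|x-z\|^\beta$ is constant on this set, because the free radii cancel. Differentiate it with respect to a free pattern $x$ with coefficient $+1$ at $z$ and $-1$ at $z'$. By balance, the derivatives of the centers contribute nothing. Thus $g(x-z)=g(x-z')$. Since the distances are equal, $z=z'$, a contradiction.

Now consider a fork at $x$. If a continuation is incident with $x$, there is no solution, by Lemma 4c). Otherwise condition on the free patterns of the continuations. By Lemma 4a), their radii almost always have finitely many possible values, so by Fubini's theorem we may regard these patterns as frozen. Both centers $z,z'$ at $x$ are now firm, and one that was not firm before has free part $\{x\}$. Let $B,B'$ be their free parts. Since twins were excluded, either $B=B'=\{x\}$ or, after renaming, $B\not\subseteq B'$.

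In the first case, $g(x-z)\cdot dz=0$ along a $C^1$ solution. This is trivial if $z$ is fixed. If $z$ is balanced, it follows from $g(a-z)\cdot dz=0$ for each frozen $a$. The same holds for $z'$. Hence $g(x-z)$ and $g(x-z')$ both equal the gradient of $r_x^\beta$, and again $z=z'$.

In the second case $z$ is balanced and has at least three patterns. Freeze $B'$ as before. Then $z$ has the frozen pattern $x$ and still has a free pattern. If it has another frozen pattern, Lemma 3 applies. If not, Lemma 4b) applies. ∎

We now return to the algorithm and describe the iterations in which it makes little progress.

## V. Iterations of Small Decrease

Fix $h\ge1$. A number is *bounded* if it has a bound depending only on $n,p,\beta,h$. Let $s\le(m\phi)^{-\kappa}$, where the bounded number $\kappa$ is as large as needed. Any bounded power of $m\phi$ can then be absorbed in $s^{-\gamma}$, for any constant $\gamma>0$. An event is *rare* if its probability is at most $s^{h+1}$.

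Put $\tau=s^\nu$, where the large integer constant $\nu$ is chosen in Section VI. All our accuracies will be *constant* powers of $s$, with exponents independent of $h$. This is what yields all the moments.

Consider two further systems.

S1) Some two distinct points are equidistant from each of $2n+1$ patterns. The margin is the distance between the two points.

S2) Some point $z$ and unit vector $e$ satisfy $g(x-z)\cdot e=0$ for each of $2n$ patterns $x$. The margin is the least $\|x-z\|$.

Given the unknowns, each pattern lies in a set of dimension at most $n-1$. In S1 this is because the two gradients would agree on an open part of the bisector. In S2 it is because $g$ is a homeomorphism on directions. The unknowns have dimensions $2n$ and $2n-1$, so both systems are null. Let $N_0\ge1$ be an exponent of Lemma 2a) for both, and put $s_1=s^{\alpha/(4N_0)}$.

*Lemma 6:* Outside a rare event there is a set $X_0$ of boundedly many patterns such that:

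a) each pattern $x\notin X_0$ is farther than $s$ from every other pattern, from every line through two other patterns, and from every set $\{2w-y:w\in[u,v]\}$, where $y,u,v$ are patterns other than $x$;

b) for $j=1,\dots,\nu$, patterns outside $X_0$ do not solve S1 with margin $s^j$ and error $s^{jN_0}$;

c) patterns outside $X_0$ do not solve S2 with margin $s_1$ and error $s_1^{N_0}$.

*Proof:* Start with $X_0$ empty. While there is a violation, add its at most $2n+1$ patterns to $X_0$. Each violation confines patterns that occur in no earlier violation to a set of measure $O(s_1)$, given the other patterns. So $u$ additions have probability at most $\big(O((m\phi)^{2n+1}s_1)\big)^u$. This is rare for some bounded $u$. ∎

Below, $H$ is a bounded number, at least $h+2$ and at least the bound on $|X_0|$.

*Definition 4:* An interval $J$ of iterations in which no cluster is discarded is *quiet* if the following holds. At most $H$ clusters are *special* and the others are *ordinary*. There are a point $z_i$ for each ordinary cluster and a set $\Pi$ of at most $H$ points, all in the cube, such that, with $r_x=\min_i\|x-z_i\|$:

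Q1) The $z_i$ are at distance at least $s$ from one another and from $\Pi$.

Q2) If $x$ belongs to the ordinary cluster $i$ at some time in $J$, then $\|x-z_i\|\le r_x+\tau$. If it also belongs to a special cluster at some time in $J$, then $\big|\|x-y\|-r_x\big|\le\tau$ for some $y\in\Pi$.

Q3) Each ordinary cluster either is *anchored*, meaning that some pattern lies within $\tau$ of $z_i$, or satisfies $\big\|\sum_{x\in C_i^t}g(x-z_i)\big\|\le\tau$ for all $t\in J$.

*Lemma 7:* There are a constant $N$ and a bounded $H$ such that, outside two rare events, any $\lceil1/s\rceil$ consecutive iterations that decrease $F_t$ by at most $\epsilon=s^N$ contain a quiet interval of length at least $s^{-1/2}$.

*Proof:* Choose a constant power $\zeta$ of $s$ so small that $m(\zeta/\tau)^\alpha\le s\tau$. Put $\eta=\zeta s^4$ and $\eta'=\eta s^2$. A step of a center is *long* if its length exceeds $\eta$.

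*Long steps.* Consider a long step from $z$ to $z'=\mu(C)$. It gains at most $\epsilon$, and the midpoint of $z$ and $z'$ is no better than $z'$. Hence the nonnegative numbers

$$\|x-z\|^\beta+\|x-z'\|^\beta-2\big\|x-\tfrac12(z+z')\big\|^\beta,\qquad x\in C,$$

have sum at most $\epsilon$. For $\beta>1$ they cannot vanish when $z\ne z'$, so Lemma 2b) excludes long steps if $N$ is large.

For $\beta=1$ they vanish only on the two closed rays that extend the segment $[z,z']$. By Lemma 2b), every $x\in C$ is then within $\eta'$ of one of these rays. Each pattern contributes $\pm\|z-z'\|+O(\eta')$ to the gain, so the two rays receive equally many patterns. If $u,v$ belong to opposite rays, then $\|u-v\|>\eta/2$, and $z$ is within $\eta'$ of $[u,v]$.

All triangles in $C$ have area $O(\eta')$. If $C$ contains some $x\notin X_0$, then by Lemma 6a) its other patterns are within $O(\eta'/s)<\eta/2$ of each other. They belong to a single ray, which forces $|C|=2$. Thus a long step ends either in

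$$\Pi_0=\{\mu(C):\emptyset\ne C\subseteq X_0\}$$

or at the midpoint $w$ of a cluster $\{x,y\}$ with $x\notin X_0$. Call the latter a *pair step*.

The next long step after a pair step starts within $O(\eta/s)$ of $w$. So $w$ is within $O(\eta/s)$ of a segment $[u,v]$ between patterns of the new cluster. By Lemma 6a), $x\in\{u,v\}$. The new cluster is therefore a pair $\{x,v\}$, and this is again a pair step. The triangle $xyv$ has area $O(\eta/s)$, whence $\|y-v\|=O(\eta/s^2)$. Consequently, after its first pair step, a center stays within $O(\eta/s^3)\le\zeta$ of one point.

Cut the iterations at each discarding of a cluster, and at the first long step and first pair step of each center. There are at most $3m$ cuts, so some piece has at least $s^{-1/2}+1$ iterations. In this piece every center is either *steady*, staying within $\zeta$ of one point, or always within $\zeta$ of $\Pi_0$. Let $J$ be the piece without its first iteration, and let $t=\min J$.

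*Close centers.* A center that moves more than $2\zeta$ between $t-1$ and $t$ has its new cluster inside $X_0$. There are at most $|X_0|$ such centers. Among the others, take a maximal family of disjoint pairs whose positions at time $t$ are within $2s$. We show that this family is bounded outside a rare event.

Let $i,i'$ be such a pair. Put $z=z_i^t$, and let $e$ be the unit vector along $z_i^{t-1}-z_{i'}^{t-1}$, which is nonzero by Lemma 1. Suppose no pattern of $C_i^t$ is within $s_1$ of $z$. Every $x\in C_i^t$ preferred $z_i^{t-1}$ to $z_{i'}^{t-1}$, so convexity gives $g(x-z_{i'}^{t-1})\cdot e\ge0$. By (1),

$$g(x-z)\cdot e\ge-O((s/s_1)^\alpha).$$

These numbers sum to zero because $z$ is optimal. Each therefore has absolute value $O(m(s/s_1)^\alpha)\le s_1^{N_0}$. Lemma 6c) now gives $|C_i^t|<2n+|X_0|$.

In either case, $z$ is within $s_1$ of $\mu(A)$ for a nonempty $A\subseteq C_i^t$ of bounded size, namely a singleton or the whole cluster. Likewise $i'$ gives a set $A'$, and $\|\mu(A)-\mu(A')\|\le4s_1$. For given disjoint sets, translation of $A'$ shows that this has probability at most $s_1$ times a bounded power of $m\phi$. Different pairs use disjoint patterns. So $u$ such pairs of sets exist with probability at most $s_1^{u/2}$, which is rare for some bounded $u$.

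*The quiet structure.* Let $\Pi_1$ consist of $\Pi_0$ and the positions at time $t$ of the paired centers. Declare special all clusters whose centers are within $s$ of $\Pi_1$ at time $t$. These include all clusters whose centers are not steady. Apart from at most $|X_0|$ centers, which are not steady, the unpaired centers are more than $2s$ apart. Hence the number of special clusters is bounded.

Obtain $\Pi$ from $\Pi_1$ by adding the positions at time $t$ of the steady special centers. Put $z_i=z_i^t$ for the ordinary clusters. Then Q1 holds. Throughout the piece, ordinary centers are within $2\zeta$ of their $z_i$, and special centers are within $2\zeta$ of $\Pi$.

The first part of Q2 follows from the assignment rule. For the second, consider a step at which $x$ passes between an ordinary and a special cluster. It gains at most $\epsilon$, so its distances to the two centers differ by at most $\epsilon^{1/\beta}$, which we may assume is below $\zeta$. Finally, if cluster $i$ is not anchored, its cost is differentiable at each of its actual centers, with gradient zero. Now (1) gives Q3. ∎

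Next we examine which patterns can move during a quiet interval.

## VI. Structure of the Moving Patterns

Fix a quiet interval $J$ and an integer $L\ge1$. Subintervals of $J$ are also quiet. Regard all special clusters together as a single *owner* $\star$, and each ordinary cluster as an owner. For an owner $i$ and times $t,t+L\in J$, put

$$\Delta_i^t=\mathbf 1_{C_i^{t+L}}-\mathbf 1_{C_i^t}.$$

The *support* $A_i$ is the set of patterns at which some $\Delta_i^t$ is nonzero. The *size* of $i$ is $|A_i\setminus X_0|$. Let $E=E(J,L)$ be the union of the supports.

Every $x\in E$ lies in at least two supports, so $r_x\ge s/3$ by Q1 and Q2. In particular, no pattern of $E$ anchors a cluster. For an ordinary owner that is not anchored, Q3 gives

$$\Big\|\sum_x\big(\mathbf 1_{C_i^{t'}}-\mathbf 1_{C_i^t}\big)(x)\,g(x-z_i)\Big\|\le2\tau\qquad(t,t'\in J). \tag{3}$$

For large $\nu$, two states of such a cluster therefore cannot differ in just one pattern of $E$. Also, by Lemma 6b), two ordinary supports share at most $2n$ patterns outside $X_0$.

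*Definition 5:* A *link* is an ordinary owner, not anchored, whose support has exactly two patterns. These patterns are *partners*.

For large $\nu$, different links at a pattern outside $X_0$ lead to different partners. This follows from (3) and Lemmas 4c) and 2b).

We now connect owners with diagrams. Let $U\supseteq X_0$ be a set of patterns, called frozen, and call the patterns of $E\setminus U$ free. An owner is *fixed* if it is $\star$, or is anchored, or has $2n+1$ patterns of $U\setminus X_0$ in its support.

Let $d$ be a constant. There are finitely many forks and circuits with at most $4n$ centers, each center having at most $d$ free patterns, at most one frozen pattern, and free coefficients of absolute value at most $2^d$. Let $N$ be a common integer exponent for them in Lemma 2a), and put $\theta=s^{N+1}$. Choose a constant power $\omega\le s^2$ of $s$ with $2^dm(\omega/s)^\alpha\le\theta$.

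Consider an owner that is not fixed, has size at most $d$, and has a free pattern in its support. It is *pinned* if its support contains two frozen patterns at distance at least $\omega$. Otherwise it yields a balanced center as follows. Take an integer combination of the $\Delta_i^t$, with weights of total absolute value at most $2^d$. If the support has frozen patterns, keep one of them and transfer to it the coefficients of the others. By (1) and (3), the point $z_i$ satisfies the resulting balance equation with error $O(\theta)$, provided $\tau\le\theta$. All free coefficients can be made nonzero, by weighting at most $d$ suitable vectors $\Delta_i^t$ with distinct powers of two.

A fixed owner yields a separate fixed center for each free pattern for which it is used. This center is $z_i$, or the point of $\Pi$ given by Q2.

*Definition 6:* An *obstruction of order $d$* relative to $U$ is a pinned owner, or a fork or circuit with at most $4n$ centers obtained from owners in this way.

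*Lemma 8:* For each constant $d$ there is a constant $\Gamma=\Gamma(d)$, independent of $\nu$, with the following property when $\nu\ge\Gamma$. Outside a rare event, for all $J$, $L$, and $U$, any family of obstructions of order $d$ with disjoint sets of free patterns has fewer than $\Gamma(|U|+H)$ members.

*Proof:* Round the radii of the patterns of $U$, and the points of $\Pi$, to accuracy $s^{\Gamma_0}$. Here $\Gamma_0\le\nu$ is a large integer constant depending on $d$.

Every fixed center can now be recovered to within $\theta$ without using free patterns. For $\star$, use a rounded point of $\Pi$. For an anchored owner, use its anchoring pattern. In the remaining case, select by a tame rule a point of the cube whose distances to the $2n+1$ frozen patterns match their rounded radii to within $\theta^{N_0}/2$. The point $z_i$ qualifies, so by Lemma 6b) the selected point is within $\theta$ of $z_i$.

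Describe an obstruction by its patterns, its incidences, its integer coefficients, and the way each fixed center is recovered. The number of descriptions is a bounded power of $m$. Fix $U$, the rounded values, and the descriptions of $u$ obstructions with disjoint free sets. Condition on all patterns outside these sets.

The free patterns of a fork or circuit must solve a null system, with known parameters, with margin $s/4$ and error $O(\theta)$. By Lemma 2a) they lie in a set of measure at most $s$. For a pinned owner, choose a $\Delta_i^t$ that is nonzero at a free pattern, and apply Lemma 3 to that pattern with $\sigma=\omega$. The support has at most $d+H$ patterns, so the measure is again at most $s$.

These $u$ events are conditionally independent. Allowing for the densities and summing over descriptions gives probability at most $s^{u/2}$. For a given value of $|U|$, there are at most $s^{-(n\Gamma_0+1)(|U|+H)}$ choices of $U$ and of the rounded values. Take $\Gamma=2(n\Gamma_0+2)$ and $u=\Gamma(|U|+H)$. The total probability is at most $\sum_{j\ge0}s^{j+H}\le s^{h+1}$. ∎

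We can now choose the remaining constants. Put $d_1=2$. Given $d=d_\ell$, where $1\le\ell\le32n$, set

$$v=10nd,\qquad Q_j=(32\,\Gamma(d)\,v^2)^j\quad(0\le j\le4v),\qquad\lambda=1/Q_{4v}. \tag{4}$$

Choose $d_{\ell+1}>d_\ell$ so large that a binomial variable with parameters $d_{\ell+1}$ and $\lambda$ is at most $2n$ with probability at most $1/(200n)$. Let $q=d_{32n+1}$, let $Q$ be the largest $Q_j$ over all levels $\ell$, and put $\delta=1/(16qQ)$. Finally, take $\nu\ge\max_\ell\Gamma(d_\ell)$, and large enough for the remarks above. None of these numbers depends on $h$.

From now on we exclude the rare events of Lemmas 6 and 7, and those of Lemma 8 for $d_1,\dots,d_{32n}$.

*Definition 7:* A pattern of $E$ is *loose* if it lies in at most $q$ supports, all of which belong to links.

*Theorem 9:* There is a bounded $M_0$ such that, whenever $|E|>M_0$, at least $\delta|E|$ patterns are loose.

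*Proof:* Let $M=|E|\ge8H$, and suppose that fewer than $\delta M$ patterns are loose. We shall freeze few patterns and find many disjoint obstructions.

For each $x\in E\setminus X_0$, choose a time $t=t(x)$ such that its owners $i,i'$ at $t$ and $t+L$ differ. If one of them is $\star$, put $Y(x)=\{x\}$. Otherwise let $Y(x)$ consist of the patterns of $(A_i\cap A_{i'})\setminus X_0$ whose owners at these two times differ. Thus $x\in Y(x)$ and $|Y(x)|\le2n$.

Make a *list* for $x$ containing both owners of each $y\in Y(x)$. For each of these that is a link with support $\{y,y'\}$, where $y'$ is neither loose nor in $X_0$, add one more item. If $y'$ lies in the support of an owner that is not a link, add such an owner. If not, add the set of partners of $y'$, which has more than $q$ elements. The list has at most $8n$ items. We now discard some of the patterns $x$ in four steps.

1) Choose $\ell$ so that at most $M/4$ lists contain an owner with size in $(d_\ell,d_{\ell+1}]$. This is possible because there are $32n$ levels. Discard these $x$, and use the constants (4) of this level. Let $V(x)$ consist of $Y(x)$ and the patterns outside $X_0$ in the supports of listed owners of size at most $d$. Then $|V(x)|\le v$.

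2) The *popularity* of a pattern is the number of sets $V(x)$ containing it. Choose $j\in\{1,\dots,4v\}$ so that at most $M/4$ of these sets contain a pattern with popularity in $(Q_{j-1},Q_j]$. Discard these $x$.

3) Sample each pattern of $E$ independently with probability $\lambda$. Say that $x$ *fails* if some listed partner set, or the support of some listed owner of size above $d_{\ell+1}$ with $X_0$ removed, receives at most $2n$ sampled patterns. This has probability at most $1/25$. By Markov's inequality, some sample $R$ has $|R|\le2\lambda M$ and at most $M/8$ failures. Discard the failures.

4) Let $U$ consist of $X_0$, $R$, and the patterns of popularity above $Q_j$. Then

$$|U|\le H+2vM/Q_j\le M/8+M/16.$$

Discard every $x\in U$. Also discard $x$ if some free $y\in Y(x)$ has a loose partner. Such a $y$ has popularity at most $Q_{j-1}$, so this last rule removes at most $\delta MqQ_{j-1}\le M/16$ patterns.

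At least $M/8$ patterns $x$ remain. We claim that each has an obstruction of order $d$ whose free patterns lie in $V(x)\setminus U$.

Every listed owner is fixed or has size at most $d$. If one is pinned, the claim holds. Otherwise consider a free $y\in Y(x)$. An owner of $y$ that does not yield a firm center is a link to a free partner $y'$, which is not loose. The extra item in the list then provides a continuation. It is either an owner that is not a link, or a link from $y'$ to a sampled partner, and both yield firm centers. So we obtain a fork at $y$ unless the two owners of $y$ yield twins.

Suppose they yield twins for every free $y\in Y(x)$. Let $B$ be the common free part of the owners of $x$. Among the owners of the free patterns of $Y(x)$, take those with free part $B$, each with the coefficients $\Delta^{t(x)}$. If a pattern of $B$ has a nonzero coefficient at one of them, it lies in $Y(x)$. Its other owner is then a twin and has also been taken. These owners form a circuit, which proves the claim.

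Each set $V(x)\setminus U$ contains $x$ and meets at most $vQ_{j-1}$ such sets. A greedy choice gives at least $M/(8vQ_{j-1})$ obstructions with disjoint free sets. By Lemma 8,

$$\frac{M}{8vQ_{j-1}}\le\Gamma\Big(2H+\frac{2vM}{Q_j}\Big)=2\Gamma H+\frac{M}{16vQ_{j-1}}.$$

Hence $M\le32\Gamma HvQ_{j-1}$, which is bounded. ∎

It remains to deal with the loose patterns. For these we use the dynamics of the algorithm.

## VII. Polynomial Convergence of K-Means-Type Algorithms

*Lemma 10:* The length of a quiet interval is at most a bounded power of $m$.

*Proof:* Let $x$ be loose for $(J,L)$, and let $o(t)$ be its owner at time $t$. We show that, within $J$, $o(t+1)$ is determined by $o(t)$ and the residue of $t$ modulo $L$.

Let $i$ be a link at $x$. Two states of $i$ at congruent times agree outside $A_i$, and by (3) they cannot differ in a single pattern. So $C_i^t$, and with it $z_i^t$, is determined by the residue of $t$ and by whether $o(t)=i$. Along the residue class of $t+1$, either the owner of $x$ is constant, or all its owners are links at $x$. In the latter case $o(t+1)$ is the one among them whose center at time $t$ is nearest to $x$. This proves the assertion.

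Thus $o(t),o(t+L),o(t+2L),\dots$ is an orbit of a map on at most $q$ elements. After $q$ terms it has period dividing $q!$. Let $J'$ be $J$ without its first $qL$ iterations. Then $E(J',q!L)$ is contained in $E(J,L)$, and contains none of the patterns that were loose for $(J,L)$.

Start with $L=1$ and repeat this operation while $|E|>M_0$. By Theorem 9, each round multiplies $|E|$ by at most $1-\delta$. After $O(\log m)$ rounds we have $|E|\le M_0$ and $L=m^{O(1)}$, and only $m^{O(1)}$ iterations have been removed.

At the remaining times in one residue class, the owners of all patterns can be specified in at most $(m+1)^{M_0}$ ways. The patterns owned by $\star$ are divided among at most $H$ centers by pairwise comparisons of distances. By T3 there are $m^{O(H^2)}$ such divisions. No assignment recurs, by Lemma 1, and the lemma follows. ∎

*Theorem 11:* Fix $n\ge2$, $1<p<\infty$, and $\beta\ge1$. Let the $m$ patterns be independent, with densities at most $\phi$ on $[0,1]^n$. Let $T$ be the largest number of iterations of Algorithm 1 over all $k$ and all initial partitions. For every $h\ge1$ there is $\kappa=\kappa(n,p,\beta,h)$ such that

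$$\Pr(T>t)\le t^{-h}\qquad\text{for all }t\ge(m\phi)^\kappa .$$

Consequently, every fixed moment of $T$ is bounded by a polynomial in $m$ and $\phi$.

*Proof:* The excluded rare events have total probability at most $s^h$. Outside them, Lemma 10 shows that every quiet interval is shorter than $s^{-1/2}$. By Lemma 7, any $\lceil1/s\rceil$ consecutive iterations therefore decrease $F_t$ by more than $s^N$. Since $0\le F_t\le mn^\beta$, we get $T\le s^{-N_1}$ for a constant $N_1$.

Thus $\Pr(T>s^{-N_1})\le s^h$ whenever $s\le(m\phi)^{-\kappa}$. Since $N_1$ does not depend on $h$, we may replace $h$ by $N_1h$ and put $t=s^{-N_1}$. Integrating the tail gives the moments. ∎

*Corollary 12:* Let arbitrary points of $[0,1]^n$ be perturbed by independent Gaussian vectors of covariance $\sigma^2I$, where $0<\sigma\le1$. Then Theorem 11 holds with $m/\sigma$ in place of $m\phi$.

*Proof:* For $t\ge(m/\sigma)^{\kappa'}$ with $\kappa'$ large, all patterns lie in $[-\log t,\log t]^n$ except with probability $t^{-h}/2$. Condition on this event and rescale. The patterns remain independent, with $\phi=O((\sigma^{-1}\log t)^n)$. For large $\kappa'$, Theorem 11 applies at $t$ with exponent $h+1$. ∎

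The following section treats the two remaining Minkowski metrics and the role of the perturbation.

## VIII. Polyhedral Metrics and the Worst Case

For $p=1$ and $p=\infty$ the optimal centers of a cluster form a polytope. If a vertex is chosen, an elementary argument bounds the expectation.

*Theorem 13:* Fix $n\ge1$, $p\in\{1,\infty\}$, and $\beta=1$, and let the patterns be distributed as in Theorem 11. Suppose each center is a vertex of its optimal set and, as in [1], the algorithm stops when reassignment does not lower $f$. Then the expectation of $T$ is $O(\phi m^{2n+3}\log m)$.

*Proof:* Write $\|v\|=\max_aa\cdot v$, with $a$ in a finite set. The cost of a cluster is affine on each face of the arrangement of hyperplanes $(a-a')\cdot(x_j-z)=0$, $a\ne a'$. A vertex of the optimal set is therefore a vertex of this arrangement, and so is a linear function of at most $n$ patterns.

The gain from reassigning one pattern is then the value of one of $O(m^{2n+1})$ linear forms, with coefficients in a fixed finite set. Each nonzero form has absolute value at most $\epsilon$ with probability $O(\phi\epsilon)$. Since $F_0\le mn$, we get $\Pr(T>t+2)=O(\phi m^{2n+2}/t)$. Sum over $t\le m^m$. ∎

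The last result transfers a quadratic lower bound by local approximation, as was done for Bregman divergences in [9].

*Theorem 14:* For $1<p<\infty$ and $\beta\ge1$, there are sets of $m$ patterns in $R^4$ on which Algorithm 1 takes $2^{\Omega(m)}$ iterations.

*Proof:* Vattani [4] constructs planar instances on which the quadratic algorithm takes exponentially many iterations, without ties or empty clusters. Replace each pattern $(a,b)$ by the two patterns $(a,a,b,b)\pm R(1,-1,1,-1)$, placed in the same initial cluster.

Exchanging the first two coordinates and the last two is an isometry that swaps the two copies. So the centers have the form $(u,u,w,w)$, and the copies stay together. The dissimilarity increases with $|a-u|$ and $|b-w|$, so $(u,w)$ lies in the bounding box of the planar data. There the dissimilarity equals

$$c_0R^\beta+c_1R^{\beta-2}\big((a-u)^2+(b-w)^2\big)+O(R^{\beta-4}),\qquad c_1>0.$$

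As $R\to\infty$, the centers tend to the planar means. The planar run is finite and has no ties, so it is reproduced for large $R$. ∎

## IX. Conclusion

For independently perturbed patterns in a fixed dimension $n\ge2$, the finite convergence theorem of Selim and Ismail has been strengthened to a polynomial bound on the expected number of iterations. The bound covers every Minkowski metric, under the stated rules for choosing centers and stopping, and is uniform over the number of clusters and the initial partition. For $1<p<\infty$ it extends to all powers $\beta\ge1$ and to all moments, and it fails without perturbation in dimension four. The proof gives no explicit exponent. Whether the exponent can be made independent of the dimension for general $p$ is not settled here.
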